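# A Short Proof of the Advice Bound for the $k$-Server Problem on Graphs of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Kamali and López-Ortiz showed that $O(n(\log\alpha+\log\log N))$ bits of advice suffice to serve $n$ requests of the $k$-server problem optimally on a graph with $N$ vertices and treewidth $\alpha$. We give a short, self-contained proof that does not rebalance the tree decomposition. It yields the bound $n\big(3\lceil\log((\alpha+1)(\lfloor\log N\rfloor+1))\rceil+2\big)$ for all $n$ and $k$. Their $(q+r)$-competitive algorithm for graphs with collective tree $(q,r)$-spanners follows from the same lemmas, provided that edge lengths are at least 1 or $r=0$. We also give a direct proof of their lower bound of $\frac n2(\log\alpha-1.22)$ bits, for $4\le\alpha<2k$ and $n\ge45k$, on a larger graph than theirs.

## 1 Introduction

An online algorithm has to commit to an answer for each request before it sees the next one. Competitive analysis measures what this costs, by comparison with an optimal offline solution OPT. Advice complexity asks how much information about the future would make up the difference.

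In the tape model [2], an oracle that knows the entire request sequence writes a string of bits, and a deterministic algorithm reads from this string as it runs. The resource of interest is the number of bits read. For the $k$-server problem, $\lceil\log k\rceil$ bits per request always give an optimal solution, since they can name the server to be used. We look at why far fewer bits can be enough when the metric has small treewidth.

### 1.1 Preliminaries

The metric is the shortest-path distance $d$ of a connected undirected graph $G=(V,E)$ with $N\ge2$ vertices and positive edge lengths. The algorithm knows $G$ and the initial positions of the $k$ servers. Each of the $n$ requests is a vertex that some server must visit, and the cost is the total distance travelled. Logarithms are binary, and inside $O(\cdot)$ they are taken to be at least 1.

A solution is *lazy* if, for each request, one server goes straight to the requested vertex (possibly a move of length 0) and the others stay put. Postponing moves makes any solution lazy, online and at no extra cost. We take OPT to be lazy.

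A *tree decomposition* of $G$ is a rooted tree whose nodes carry sets of vertices, called *bags*. The two ends of each edge must share a bag, and the bags containing any one vertex must form a nonempty connected subtree. The *treewidth* $\alpha$ is the least integer for which there is a decomposition with bags of size at most $\alpha+1$. Since the subtrees of adjacent vertices intersect,

$$\text{the bags that meet a connected set of vertices form a connected subtree.}\tag{1}$$

A system of $\mu$ *collective tree $(q,r)$-spanners* is a family of at most $\mu$ spanning trees of $G$ such that each pair $x,y$ satisfies $d_T(x,y)\le q\,d(x,y)+r$ in some tree $T$ of the family.

### 1.2 Existing Results

The $k$-server problem with advice was studied by Emek et al. [4] and by Böckenhauer et al. [2]. The latter proved that optimality can require $\Omega(n\log k)$ bits. For trees, Renault and Rosén [10] gave a 1-competitive algorithm that reads $O(\log\log N)$ bits per request. It leaves each server waiting part of the way along its next move in OPT.

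Gupta, Kamali and López-Ortiz [7] extended this idea to treewidth $\alpha$. Their Theorem 3 is the main result reproved here, and we know of no other proof of it. They first invoke the theorem that a decomposition can be rebuilt with height $O(\log N)$ and width at most $3\alpha+2$ [1]. They then assign representative bags to the vertices and let a server wait in the least common ancestor of two such bags, at a vertex addressed by a level and an index. The same paper treats collective tree spanners by a separate argument, and proves lower bounds for treewidth $\alpha$ and for paths. We do not revisit the bound for paths; see Mikkelsen [8] for later lower bounds against sublinear advice.

In the study of distance labels, it is well known that recursive separators give each vertex a short list of *hubs*, such that any two vertices share a hub on a shortest path between them. This is due to Peleg [9] for trees and to Gavoille et al. [5] for graphs with small separators. Cohen et al. [3] introduced the general notion.

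### 1.3 Contribution

We keep the waiting servers of [7,10] and observe that hub lists are all they need. A waiting place is simply a position in a list. Building the lists takes only repeated removal of a bag that halves the graph, so no new decomposition has to be constructed and no width has to be controlled. The height-reduction theorem, the representative bags and the common ancestors all drop out. The lists themselves (Lemma 3) are known, and we prove their existence in full.

Lemmas 3 and 4 already give everything that the argument in [7] gives for its Theorem 3. That argument spends a further $\Theta(k(\log\alpha+\log\log N))$ bits on the initial positions, which fits the stated bound only when $k=O(n)$. Lemma 5 removes this term. The result for spanners, for edge lengths at least 1 or $r=0$, then takes a few lines.

Section 2 treats the lower bound for $4\le\alpha<2k$ and $n\ge 45k$. As in [2,7], we use rounds of requests that force the optimal moves. One charging inequality replaces the analysis of servers migrating between modules in [7]. Section 3, which contains the main proof, can be read without Section 2.

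## 2 Lower Bound for Metrics with Small Treewidth

Let $4\le\alpha<2k$, put $\gamma=\lfloor\alpha/2\rfloor$, and fix $m\ge1$. A *word* is a string over $\{1,\dots,\gamma\}$, and $\varepsilon$ is the empty word. The graph $G_m$ has the following vertices:

- $a_1,\dots,a_k$ and $b_1,\dots,b_k$;
- the words of length less than $m$;
- the pairs $(x,i)$, where $x$ is a word of length $m$ and $1\le i\le k$.

For a word $x$ and $i\le k$, let $p_i(x)$ be the part of $x$ before the last occurrence of $i$, or $b_i$ if $i$ does not occur. Join each word $y$ of length less than $m$ to $p_1(y),\dots,p_\gamma(y)$, and join $\varepsilon$ also to $b_{\gamma+1},\dots,b_k$. For each pair $(x,i)$, include the edges of the path $p_i(x),(x,i),a_i,b_i$. All edges have length 1.

**Lemma 1.** *The treewidth of $G_m$ is at most $2\gamma$.*

*Proof.* For $i>\gamma$, the vertices $a_i$, $b_i$ and $(x,i)$ form triangles on a common edge. This part has treewidth 2 and is attached to the rest by one edge, so we may ignore it.

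Give each word vertex $y$ the bag $\{y,p_1(y),\dots,p_\gamma(y)\}$, and each remaining pair $(x,i)$ the bag $\{(x,i),p_i(x)\}$. The parent of a bag is the bag of its word with the last letter deleted. Add $a_1,\dots,a_\gamma$ to all bags. Every edge lies in a bag, and every non-root bag consists of one new vertex together with vertices of its parent. Thus we have a tree decomposition with bags of size at most $2\gamma+1$. ∎

To make the treewidth exactly $\alpha$, attach a clique on $\alpha+1$ vertices that shares only $\varepsilon$ with $G_m$. No distance in $G_m$ changes.

The servers start at $b_1,\dots,b_k$. A *valid sequence* consists of rounds, each determined by a word $x$ of length $m$. The round requests the $m$ proper prefixes of $x$, shortest first, and then

$$(x,1),\dots,(x,k),\qquad a_1,\dots,a_k,\qquad b_1,\dots,b_k.$$

A valid sequence can be served at cost 1 per request. Server $i$ takes each prefix that is followed in $x$ by the letter $i$, and then $(x,i)$, $a_i$ and $b_i$.

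**Lemma 2.** *In every optimal lazy solution of a valid sequence, a prefix $y$ that is followed by the letter $i$ is served from $p_i(y)$.*

*Proof.* Call the blocks $(x,1),\dots,(x,k)$ and $a_1,\dots,a_k$ *checkpoints*. The vertices of a checkpoint are nonadjacent and have disjoint neighbourhoods, so their mutual distances are at least 3. A server *skips* a checkpoint if it serves none of its requests. Let $Q$ be the total number of skips in a lazy solution of a valid sequence of length $n$.

If $j$ servers skip a checkpoint, then $j$ of its requests are served from within the checkpoint, at cost at least 3 each. On the other hand, a whole checkpoint lies between any two requests to the same vertex, and before the first request to any $b_i$. A request of cost 0 can therefore be charged to a skip made by its server since that server was last used, or since the start. There are at most $Q$ such requests, so

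$$\text{cost}\ \ge\ n+2Q-Q\ =\ n+Q.$$

Hence an optimal solution has no skips and pays exactly 1 for every request. In particular, it occupies $a_1,\dots,a_k$ after that checkpoint and serves each $b_i$ from $a_i$. So every round begins with the servers at $p_1(\varepsilon),\dots,p_k(\varepsilon)$.

Suppose inductively that the servers are at $p_1(y),\dots,p_k(y)$ when $y$ is requested, and let $v=p_i(y)$. For each prefix $z$ of $x$ longer than $y$, including $x$ itself, $v$ differs from every $p_j(z)$. Indeed, equality would force $j=i$, whereas $p_i(z)$ is $y$ or an extension of $y$. Thus $v$ is adjacent neither to a later prefix of this round nor to any $(x,j)$. If the server at $v$ did not serve $y$, it would skip the next checkpoint. So it serves $y$, and the servers are now at $p_1(yi),\dots,p_k(yi)$. ∎

Two distinct valid sequences of equal length agree up to and including a request $y$ whose next letters differ. By Lemma 2, they require different moves at $y$. One advice string can therefore be optimal for at most one of them. There are $\gamma^{mR}$ valid sequences with $R$ rounds, and repeating the last request pads them to any greater length.

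Now take $m=6k$ and $n\ge45k$. Then $m\lfloor n/(m+3k)\rfloor\ge5n/9$. Since $\gamma\ge2$ and $\alpha\le2.5\gamma$, we also have $\log\alpha-1.22\le\log\gamma+0.11\le\frac{10}{9}\log\gamma$. We obtain the following.

**Theorem 1.** *For $4\le\alpha<2k$ and $m\ge1$, there are a graph of treewidth $\alpha$ and an initial configuration, both independent of $n$, on which every optimal online algorithm reads at least*

$$m\left\lfloor\frac{n}{m+3k}\right\rfloor\log\lfloor\alpha/2\rfloor$$

*bits on some sequence of length $n$. For $m=6k$ and $n\ge45k$, this is at least $\frac n2(\log\alpha-1.22)$.*

The count in [7] ends at $\frac n2\log\frac{\alpha}{2e}\approx\frac n2(\log\alpha-2.44)$, so Theorem 1 also supplies the constant stated there. The price is a larger graph: ours has $2^{\Theta(k\log\alpha)}$ vertices when $m=6k$, and theirs has $O(k2^{\alpha/2})$.

## 3 Upper Bounds

### 3.1 Graphs with Small Treewidth

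We begin with the lists. The first paragraph of the proof is the classical balanced-separator argument [11].

**Lemma 3.** *In a graph of treewidth $\alpha$, each vertex $v$ can be given a list $H(v)$ of at most $(\alpha+1)(\lfloor\log N\rfloor+1)$ vertices, so that every path contains a vertex listed by both of its ends.*

*Proof.* For every nonempty $C\subseteq V$, some bag $B$ cuts $C$ into pieces of at most half its size. To find it, take a lowest bag $B$ whose subtree covers more than half of $C$. By (1), the bags meeting a component of $G[C\setminus B]$ lie either in the subtree of one child of $B$, or entirely outside the subtree of $B$. In both cases the component has at most $|C|/2$ vertices.

Starting with $C=V$, add this bag $B$ to the list of every vertex of $C$, and recurse on the components of $G[C\setminus B]$. Each vertex receives at most $\lfloor\log N\rfloor+1$ bags. Given a path, consider the smallest set $C$ of the recursion that contains it. The path meets the bag chosen for $C$, since otherwise it would lie in a smaller set. Both ends of the path list that bag. ∎

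Say that lists $H(v)$ have *stretch* $c$ if any two vertices $x,y$ have a *hub* $z\in H(x)\cap H(y)$ with

$$d(x,z)+d(z,y)\le c\,d(x,y).$$

We allow $x=y$, which gives $x\in H(x)$. Applying Lemma 3 to shortest paths shows that its lists have stretch 1.

Fix ordered lists of stretch $c$ and length at most $L$, and put $\ell=\lceil\log L\rceil$. To *park* a server standing at $x$ means to read $\ell$ bits naming an entry of $H(x)$, and to move the server there. The algorithm RELAY first parks all $k$ servers. It then handles each request $y$ in two steps.

1. Read $\ell$ bits naming an entry of $H(y)$, and bring a parked server from that vertex to $y$.
2. Park this server again.

**Lemma 4.** *With suitable advice of $(2n+k)\ell$ bits, RELAY pays at most $c\cdot\mathrm{OPT}$.*

*Proof.* When a server at $x$ is to be parked, the oracle looks up the next request $y$ that this server serves in OPT, and names a hub $z$ of $x$ and $y$. If there is no such request, it names $x$. When $y$ arrives, the oracle names $z$ again, this time as an entry of $H(y)$. If several servers are parked at $z$, the choice among them only permutes their names. Each move $x\to y$ of OPT is thus carried out as $x\to z\to y$, and nothing else is paid for. ∎

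This suffices when $n\ge k$. For shorter sequences, we avoid parking the servers that OPT never uses.

**Lemma 5.** *The cost bound of Lemma 4 can be achieved with at most $n(3\ell+2)$ bits, for all $n$ and $k$.*

*Proof.* Number the servers. Among the optimal lazy solutions, let OPT minimize the sum of the numbers of the servers that it uses.

Leave all servers unparked at the start. When a request $y$ arrives, read an integer $w\ge0$ in unary, using $w+1$ bits. Park the $w$ unparked servers nearest to $y$, breaking ties in favour of smaller numbers, and then perform steps 1 and 2. The oracle chooses the least $w$ for which the server $s$ that serves $y$ in OPT is parked. The cost analysis is unchanged.

If $w>0$, then $y$ is the first request of $s$, and each other server parked at this point precedes $s$ in the above order. Such a server must be used by OPT at some time. Otherwise it could take over all the requests of $s$, lowering either the cost or, at equal cost, the sum of the numbers. Since OPT uses at most $n$ servers, the values $w$ add up to at most $n$. The advice therefore consists of at most $2n$ unary bits and $3n$ list positions. ∎

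Combining Lemmas 3 and 5, with $c=1$, gives the main theorem.

**Theorem 2.** *On every graph with $N$ vertices and treewidth $\alpha$, for every $k$ and every initial configuration, there is a deterministic online algorithm that serves each sequence of length $n$ optimally and reads at most*

$$n\Big(3\big\lceil\log\big((\alpha+1)(\lfloor\log N\rfloor+1)\big)\big\rceil+2\Big)=O\big(n(\log\alpha+\log\log N)\big)$$

*bits of advice.*

### 3.2 Graphs with a Small Number of Collective Tree Spanners

The same algorithm applies here with different lists. The assumption on edge lengths, implicit in [7], lets us turn the additive error $r$ into a factor.

**Theorem 3.** *Suppose that $G$ has a system of $\mu$ collective tree $(q,r)$-spanners, and that either $r=0$ or all edge lengths are at least 1. Then there is a deterministic online algorithm that pays at most $(q+r)\cdot\mathrm{OPT}$ and reads $O(n(\log\mu+\log\log N))$ bits.*

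*Proof.* Apply Lemma 3 with $\alpha=1$ to each tree, and concatenate the lists of each vertex. The resulting lists have length at most $2\mu(\lfloor\log N\rfloor+1)$, and each vertex lists itself. For $x\ne y$, take a tree $T$ that approximates their distance, and a vertex $z$ on their path in $T$ that both of them list. Then

$$d(x,z)+d(z,y)\le d_T(x,y)\le q\,d(x,y)+r\le(q+r)\,d(x,y).$$

The lists have stretch $q+r$, and Lemma 5 applies. ∎

For example, planar graphs have systems of $O(\log N)$ collective tree $(3,0)$-spanners [6]. This recovers the result of [7] that $O(n\log\log N)$ bits give a 3-competitive algorithm on planar graphs.

## Concluding Remarks

Treewidth enters the upper bound only through Lemma 3. On any graph with hub lists of length $L$ and stretch 1, Lemma 5 gives an optimal algorithm with $O(\log L)$ bits per request. It is conjectured in [7] that the $\log\log N$ term is necessary already for trees. The arguments above do not decide this.
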